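# Time Regained: Super-efficient Markov chains for Bayesian variable selection without posterior independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the inclusion indicators in Bayesian variable selection are independent a posteriori, a reversible Markov chain can estimate every inclusion probability more accurately than independent sampling. We ask how much of this advantage survives dependence. Let $\delta_j$ be the error probability of the best guess of the $j$-th indicator from all the others. For an arbitrary posterior, we construct a reversible chain under which each indicator has lag-one autocovariance at most $-\delta_j^2$, which is best possible. A second chain lowers the asymptotic variance of each indicator by at least $\delta_j^2/20$ relative to independent sampling. Neither bound involves the number of variables. We then show that entropy alone forces super-efficiency. Among posteriors with a given entropy, independent and identically distributed indicators allow the *smallest* total saving in variance, up to an absolute constant in general and up to a factor $1+o(1)$ in the sparse limit. The proof rests on a reverse hypercontractive inequality for matrix-valued functions.

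**Keywords:** antithetic variables; asymptotic variance; expected squared jumping distance; posterior inclusion probabilities; optimal transport

## 1 Introduction

Independent sampling is the usual benchmark for Markov chain Monte Carlo, but it can be beaten. Griffin, Łatuszyński and Steel (2021) base their adaptive samplers for variable selection on an instance of this. For a posterior of product form on $\{0,1\}^p$, their Proposition 1 gives a reversible kernel which jumps further than independent sampling and has a smaller asymptotic variance for every inclusion probability. Their samplers aim at this *super-efficient* kernel, on the grounds that most indicators are nearly uncorrelated when $p$ is large. Related proposals are used by Liang et al. (2022) and Staerk et al. (2024). Regression posteriors are not of product form, however, and it is natural to ask whether any reversible chain retains such an advantage for them.

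The general theory of antithetic chains does not answer this question. Reversible kernels which dominate independent sampling for all functions are characterised by their spectrum (see Neal and Rosenthal, 2023), and Frigessi et al. (1992) find the kernel that is best for the worst function. Since a transition matrix has non-negative trace, the relative saving guaranteed in this way is at most $2^{1-p}$ for a posterior with full support. Antithetic couplings of Gibbs samplers (Frigessi et al., 2000; Craiu and Meng, 2005) can give large gains over uncoupled chains, but their guarantees rely on monotonicity. Jia et al. (2025) observe strong negative correlation when the Gaussian input of a generative model is negated, and explain it by a conjectured symmetry.

For densities on $\mathbb R^p$, the transport form of the Blaschke–Santaló inequality (Fathi, 2018) implies that, at a given differential entropy, isotropic normal laws admit the least negative covariance between two copies. Courtade et al. (2024) prove that inequality by reading the same noise in opposite time directions, an idea that we borrow in Section 2.2. The inequality is vacuous for discrete laws, and it does not address asymptotic variances. On the hypercube, Kleitman (1966) bounds the diameter of a set from below in terms of its size, and Langharst et al. (2026) give a Santaló-type inequality for sets. Our question concerns the *excess* of the attainable distance over that between independent draws.

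We show that super-efficiency needs no independence, symmetry or monotonicity. Section 2 gives two explicit kernels with guarantees for each variable under every posterior. These guarantees weaken when an indicator is almost determined by the others. Section 3 therefore gives bounds in terms of entropy alone, for which the idealised product posterior turns out to be essentially the worst case. To our knowledge, these are the first dimension-free guarantees of super-efficiency for general distributions on the hypercube. Section 4 shows that two natural extensions fail. The proofs are in the Appendix.

## 2 Design of the Samplers

### 2.1 The Setting

Let $\pi$ be any distribution on $\Gamma=\{0,1\}^p$ and let $\gamma\sim\pi$. All kernels act on the support of $\pi$. Write
$$\pi_j=\pi(\gamma_j=1),\qquad r_j(\gamma)=\pi(\gamma_j=1\mid\gamma_{-j}).$$
If variables are included independently with prior probability $h$, then $r_j=h\,\mathrm{BF}_j/(1-h+h\,\mathrm{BF}_j)$, where $\mathrm{BF}_j$ is the Bayes factor for including variable $j$ given $\gamma_{-j}$. This is the quantity averaged in the Rao-Blackwellised estimate of Griffin et al. (2021). With $m(x)=\min\{x,1-x\}$, define
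$$\bar\delta_j=m(\pi_j),\qquad \delta_j=E_\pi\, m(r_j).$$
These are the error probabilities of the best guesses of $\gamma_j$ without and with knowledge of $\gamma_{-j}$. We have $\delta_j\le\bar\delta_j$, with equality if $r_j$ stays on one side of $1/2$.

For a stationary chain $\gamma^{(0)},\gamma^{(1)},\dots$ with $\pi$-reversible kernel $P$, let $c_j(P)=\mathrm{Cov}(\gamma_j^{(0)},\gamma_j^{(1)})$. The expected squared jumping distance is
$$2V-2\sum_{j=1}^p c_j(P),\qquad\text{where } V=\sum_{j=1}^p\pi_j(1-\pi_j).$$
The asymptotic variance of $f$ is $\sigma^2_{P,f}=\lim_N N^{-1}\mathrm{Var}\sum_{k<N}f(\gamma^{(k)})\in[0,\infty]$. For centred $f$, diagonalising $P$ in $L^2(\pi)$ gives
$$\sigma^2_{P,f}=\|f\|^2+2\sup_{g\ \mathrm{centred}}\big\{\langle g,Pg\rangle-\|f-g\|^2\big\}.\tag{1}$$
This is convex in $P$, so any kernel can be made ergodic at arbitrarily small cost by mixing it with independent sampling. Reversibility matters here: if $\pi$ is uniform on a set, a deterministic cycle through that set has zero asymptotic variance.

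The following elementary bounds provide a benchmark.

**Proposition 1.** *For every $\pi$-reversible $P$ and every $j$,*
$$c_j(P)\ge-\bar\delta_j^2,\qquad \sigma^2_{P,\gamma_j}\ge\pi_j(1-\pi_j)-2\bar\delta_j^2(1-\bar\delta_j).$$

For a product posterior, both bounds are attained by the random walk kernel of Griffin et al. (2021). It updates the variables independently, adding variable $j$ with probability $\min\{1,\pi_j/(1-\pi_j)\}$ and deleting it with probability $\min\{1,(1-\pi_j)/\pi_j\}$.

### 2.2 The Two Ways: Jumping Distance

Consider two Gibbs sweeps, started from independent posterior draws and driven by the uniform variables $U_j$ and $1-U_j$. If they visit the variables in the same order, earlier updates can make the later conditional probabilities positively correlated. If they use opposite orders, the two conditional probabilities at any given variable are independent. Algorithm 1 turns this coupling into a transition kernel $P^{\mathrm{TW}}$.

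**Algorithm 1: Two-way sweep (TW), one step from $\gamma$**

1. Set $z=\gamma$ and draw $z'\sim\pi$ independently.
2. Choose the order $1,\dots,p$ or $p,\dots,1$ with equal probability.
3. For each $j$ in that order:
   - set $r=r_j(z)$, and draw $U$ uniformly on $(0,r)$ if $z_j=1$ and on $(r,1)$ otherwise;
   - set $z'_j=\mathbb I\{1-U<r_j(z')\}$;
   - redraw $z_j\sim\mathrm{Bernoulli}(r)$ independently.
4. Return $z'$.

**Theorem 1.** *For every $\pi$, the kernel $P^{\mathrm{TW}}$ is $\pi$-reversible and, for every $j$,*
$$c_j(P^{\mathrm{TW}})=-E\min\{RR',(1-R)(1-R')\}\le-\delta_j^2,$$
*where $R,R'$ are independent copies of $r_j(\gamma)$. Its expected squared jumping distance therefore exceeds that of independent sampling by at least $2\sum_j\delta_j^2$. For a product posterior, $P^{\mathrm{TW}}$ is the random walk kernel.*

**Remark 1.** If $r_j$ stays on one side of $1/2$, then $c_j(P^{\mathrm{TW}})$ attains the bound of Proposition 1, however strongly $r_j$ varies. If this holds for all $j$, the jumping distance is maximal among all reversible kernels.

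### 2.3 Time Regained: Asymptotic Variance

A negative autocovariance at lag one can be outweighed at lag two. To control all lags, we update the most predictable variables first and use the shared noise sparingly.

Label the variables so that $\delta_1\le\dots\le\delta_p$. A *sorted sweep* driven by signs $\varepsilon\in\{-1,1\}^p$ starts from a fresh draw from $\pi$ and visits $j=1,\dots,p$. Let $r$ be the current value of $r_j$. With probability $2m(r)$ the sweep *reads* $\varepsilon_j$ and sets coordinate $j$ to $(1+\varepsilon_j)/2$. Otherwise it sets that coordinate to $\mathbb I\{r>1/2\}$. For uniform signs this is a Gibbs sweep.

Let $(\varepsilon_j,\varepsilon_j')$ be independent pairs of uniform signs with correlation $-\rho$, where $\rho=1/18$. Let $X$ and $X'$ be the outputs of sorted sweeps driven by $\varepsilon$ and $\varepsilon'$, with all other randomness independent. Define $P^{\mathrm{SS}}$ to be the conditional law of $X'$ given $X$.

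**Theorem 2.** *For every $\pi$, the kernel $P^{\mathrm{SS}}$ is $\pi$-reversible and ergodic, and*
$$\sigma^2_{P^{\mathrm{SS}},\gamma_j}\le\pi_j(1-\pi_j)-\delta_j^2/20\qquad\text{for all } j=1,\dots,p.$$
*Moreover, $\sigma^2_{P^{\mathrm{SS}},f}\le1.01\,\mathrm{Var}_\pi f$ for every function $f$.*

**Remark 2.** By Proposition 1, no guarantee in terms of $\delta_1,\dots,\delta_p$ can exceed $2\delta_j^2$. The saving is thus of the optimal order for all variables at once, however different their values of $\delta_j$.

**Remark 3.** The signs can be simulated given $X$ by a backward sweep, as $U$ is in Algorithm 1. A step of either kernel then costs one independent posterior draw and $2p$ evaluations of the $r_j$. Our results concern what is attainable per iteration, and do not provide a faster way of obtaining that draw.

## 3 Entropy and Super-efficiency

If exactly one of two collinear regressors is always included, both have $\delta_j=0$, although there may be much uncertainty about which one it is. We now bound the optimal total gains in jumping distance and variance,
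$$\mathcal J(\pi)=\max_P\Big\{-2\sum_jc_j(P)\Big\},\qquad \mathcal S(\pi)=V-\inf_P\sum_j\sigma^2_{P,\gamma_j},$$
in terms of the Shannon entropy $H(\gamma)$. Here $P$ ranges over $\pi$-reversible kernels. Let $H_b(x)=-x\log x-(1-x)\log(1-x)$, and let $\mu_\delta$ be the law of $p$ independent Bernoulli$(\delta)$ variables, with $\delta\le1/2$. Its entropy is $pH_b(\delta)$ and, by Section 2.1,
$$\mathcal J(\mu_\delta)=2p\delta^2,\qquad\mathcal S(\mu_\delta)=2p\delta^2(1-\delta).\tag{2}$$

We need some notation. Throughout, $Z\sim\mathrm N(0,I_p)$, and $Y$ is a random vector in $\mathbb R^p$ with finitely many values. Define
$$G(Y)=\max\{-\mathrm{tr}\,\mathrm{Cov}(Y,Y')\},\qquad w(Y)=\max E\langle Y,Z\rangle,$$
where the maxima are over couplings of $Y$ with a copy $Y'$ and with $Z$, respectively. For an observation $O$, let $w(Y\mid O)$ be the average of $w$ over the conditional laws of $Y$, and let $V(Y\mid O)=E|Y-E(Y\mid O)|^2$. Finally, put $\mathcal I=\varphi\circ\Phi^{-1}$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

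The first lemma reduces all lags to lag one, at the price of perturbing $\gamma$.

**Lemma 1 (Duality).** *We have $\mathcal J(\pi)=2G(\gamma)$ and*
$$\mathcal S(\pi)=2\inf_Y\big\{E|\gamma-Y|^2+G(Y)\big\},\tag{3}$$
*where $Y$ ranges over $\mathbb R^p$-valued functions of $\gamma$. In particular, $\mathcal S(\pi)\le\mathcal J(\pi)$.*

The second collects inequalities of Sudakov type, for which we claim no novelty.

**Lemma 2 (Entropy and width).**

*(a) If $H(\gamma\mid O)=pH_b(\delta)$, then $w(\gamma\mid O)\ge p\,\mathcal I(\delta)$.*

*(b) If $O=\gamma+N$, with $N\sim \mathrm N(0,I_p)$ independent of $\gamma$, then $V(\gamma\mid O)\le w(\gamma)$ and $H(\gamma\mid O)\ge H(\gamma)-w(\gamma)$.*

The main tool concerns the Ornstein–Uhlenbeck semigroup $\mathcal P_tf(x)=Ef(e^{-t}x+\sqrt{1-e^{-2t}}\,Z)$.

**Lemma 3 (Matrix reverse hypercontractivity).** *Let $A$ be a smooth map from $\mathbb R^p$ to the positive semidefinite $p\times p$ matrices, bounded together with its derivatives, with $E\,\mathrm{tr}A(Z)=1$. Put $L=\log\{p\,E\,\mathrm{tr}(A(Z)^2)\}\ge0$. Then, for $s>0$ and $\rho=e^{-2s}$,*
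$$E\,\mathrm{tr}\{\mathcal P_sA(Z)\,\mathcal P_sA(-Z)\}\ge\frac1p\exp\Big(-\frac{2\rho L}{1-\rho}\Big).$$

The scalar case follows from Borell (1982). See Beigi et al. (2020) for reverse hypercontractivity of quantum depolarising semigroups.

We apply Lemma 3 to the Hessian of a transport potential. By Brenier (1991), for each value $o$ of $O$ there is a gradient $T_o$ of a convex function such that $T_o(Z)$ has the law of $Y$ given $O=o$, and this coupling attains the maximum defining $w$. The choice can be made measurably in $o$ (Villani, 2009, Corollary 5.22).

**Lemma 4 (Reflection).** *Suppose that $0<w\le w(Y\mid O)$ and $v\ge V(Y\mid O)$. Let $O,O',Z$ be independent, with $O'$ distributed as $O$. For $0<\theta<1$, put $C_\theta=\max_{k\ge1}k\theta^{k-1}$, over integers $k$. Then*
$$G(Y)\ge-\mathrm{tr}\,\mathrm{Cov}\{T_O(Z),T_{O'}(-Z)\}\ge\frac{\theta w^2}{2p\{1+\log(C_\theta\,pv/w^2)\}}.$$
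*Here $C_{1/2}=1$ and $C_\theta\le1/(1-\theta)$.*

These lemmas lead to the following comparison with (2).

**Theorem 3.** *Let $\pi$ be any distribution on $\Gamma$ with entropy $pH_b(\delta)$, where $0<\delta\le1/2$.*

*(i) $\mathcal J(\pi)\ge\mathcal S(\pi)\ge p\delta^2/18$.*

*(ii) $\mathcal J(\pi)\ge\mathcal S(\pi)\ge\{1-o(1)\}\,2p\delta^2$ as $\delta\to0$, uniformly in $p$ and $\pi$.*

*(iii) If $\delta\ge0.27$, then $\mathcal J(\pi)\ge\mathcal J(\mu_\delta)$.*

**Remark 4.** Since $V\le p/4$, any posterior whose entropy is proportional to $p$ admits a reversible chain that removes a fixed fraction of the total variance. Part (ii) identifies the worst case, with its constant, whenever the entropy is $o(p)$.

When $p$ is very large, the uncertainty may be concentrated in a few groups of correlated variables. The two methods can then be combined.

**Theorem 4.** *Partition the variables into blocks $B$, and define $\delta_B\in[0,1/2]$ by $|B|H_b(\delta_B)=H(\gamma_B\mid\gamma_{-B})$. There is a $\pi$-reversible kernel $P$ such that $\sum_{j\in B}c_j(P)\le-|B|\delta_B^2/10$ for every block.*

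## 4 Examples

### 4.1 Uncorrelated indicators are not enough

Let $p=2^k-1$ and index the variables by the non-zero vectors $a\in\mathbb F_2^k$. Put $\gamma_a=a\cdot x$, with $x$ uniform on $\mathbb F_2^k$. The indicators are pairwise independent with mean $1/2$. The constant function and the functions $2\gamma_a-1$ form an orthonormal basis of $L^2(\pi)$, so
$$0\le\mathrm{tr}\,P=1+4\sum_a c_a(P).$$
Hence $\mathcal S(\pi)\le\mathcal J(\pi)\le1/2$, out of a total variance of $p/4$. The uniform distribution on $\Gamma$ has the same pairwise marginals and $\mathcal S=p/4$. Thus correlations do not determine the attainable saving, and $\delta_j$ cannot be replaced by $\bar\delta_j$ in Theorems 1 and 2.

### 4.2 Savings need not add over linear functions

For a product posterior, the random walk kernel saves $2\sum_ja_j^2\delta_j^2(1-\delta_j)$ on $f=\sum_ja_j\gamma_j$. No bound of this order holds in general. Let $p$ be even, let $p_\gamma=\sum_j\gamma_j$, and take $\pi(\gamma)\propto\exp(-|p_\gamma-p/2|)$. Then $\delta_j\ge1/(1+e)$ for all $j$, so such a bound would promise a saving of order $p$ for the model size. However, $\pi(p_\gamma=k)\le e^{-|k-p/2|}$, so the variance of the model size is bounded.

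## 5 Conclusion

The super-efficient estimation of inclusion probabilities found by Griffin et al. (2021) for product posteriors extends to all posteriors, once the marginal uncertainty of an indicator is replaced by its conditional uncertainty. At a given entropy, dependence can reduce the attainable saving below that for $\mu_\delta$ by at most a constant factor, and this factor tends to one in the sparse limit.

Several questions remain. We conjecture that $\mathcal J(\pi)\ge\mathcal J(\mu_\delta)$ for every $\delta$, but have proved this only for $\delta\ge0.27$ and asymptotically as $\delta\to0$. We do not know the best constant in Theorem 2. It would also be useful to learn how much of the saving remains when the independent draw in Algorithm 1 is replaced by the state of a parallel chain.

## References

Abramowitz, M. and I. A. Stegun (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

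Beigi, S., N. Datta, and C. Rouzé (2020). Quantum reverse hypercontractivity: its tensorization and application to strong converses. *Comm. Math. Phys.* 376, 753–794.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 375–417.

Courtade, T. A., M. Fathi, and D. Mikulincer (2024). Stochastic proof of the sharp symmetrized Talagrand inequality. arXiv:2407.09465.

Craiu, R. V. and X.-L. Meng (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Ann. Statist.* 33, 661–697.

Fathi, M. (2018). A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.* 23, 1–9.

Frigessi, A., J. Gåsemyr, and H. Rue (2000). Antithetic coupling of two Gibbs sampler chains. *Ann. Statist.* 28, 1128–1149.

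Frigessi, A., C.-R. Hwang, and L. Younes (1992). Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the simulation of Markov random fields. *Ann. Appl. Probab.* 2, 610–628.

Gao, L., M. Junge, and N. LaRacuente (2020). Fisher information and logarithmic Sobolev inequality for matrix-valued functions. *Ann. Henri Poincaré* 21, 3409–3478.

Griffin, J. E., K. Łatuszyński, and M. F. J. Steel (2021). In search of lost mixing time: adaptive Markov chain Monte Carlo schemes for Bayesian variable selection with very large $p$. *Biometrika* 108, 53–69. arXiv:1708.05678.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 1261–1282.

Jia, J., S. Liu, B. Song, W. Yuan, L. Shen, and G. Wang (2025). Antithetic noise in diffusion models. arXiv:2506.06185.

Kleitman, D. J. (1966). On a combinatorial conjecture of Erdős. *J. Combin. Theory* 1, 209–214.

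Langharst, D., A. Malliaris, and M. Roysdon (2026). On cost-induced Santaló-type inequalities in Polish measure spaces. arXiv:2609.01460.

Liang, X., S. Livingstone, and J. Griffin (2022). Adaptive random neighbourhood informed Markov chain Monte Carlo for high-dimensional Bayesian variable selection. *Stat. Comput.* 32, 84.

Lindblad, G. (1974). Expectations and entropy inequalities for finite quantum systems. *Comm. Math. Phys.* 39, 111–119.

Neal, R. M. and J. S. Rosenthal (2023). Efficiency of reversible MCMC methods: elementary derivations and applications to composite methods. arXiv:2305.18268.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130–132.

Schramm, O. and J. E. Steif (2010). Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171, 619–672.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

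Staerk, C., M. Kateri, and I. Ntzoufras (2024). A Metropolized adaptive subspace algorithm for high-dimensional Bayesian variable selection. *Bayesian Anal.* 19, 261–291.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## A Proofs

### A.1 Proof of Proposition 1

Replacing $\gamma_j$ by $1-\gamma_j$ if necessary, assume that $\pi_j=\bar\delta_j$. The first bound is then $E[\gamma_j^{(0)}\gamma_j^{(1)}]\ge0$. For the second, take $f=\gamma_j-\pi_j$ and $g=(1-\bar\delta_j)f$ in (1). The expression in braces is at least
$$-(1-\bar\delta_j)^2\bar\delta_j^2-\bar\delta_j^3(1-\bar\delta_j)=-\bar\delta_j^2(1-\bar\delta_j).$$

### A.2 Proof of Theorem 1

Let $\xi,\xi'\sim\pi$ and the uniform variables $U_1,\dots,U_p$ be independent. Starting from $\xi$, replace coordinate $j$ by $\mathbb I\{U_j<R_j\}$ for $j=1,\dots,p$, where $R_j$ is the current value of $r_j$. Call the result $X$. Starting from $\xi'$, replace coordinate $j$ by $\mathbb I\{1-U_j<R'_j\}$ for $j=p,\dots,1$, with $R_j'$ defined likewise. Call the result $X'$. Gibbs updates preserve $\pi$, so every intermediate state has law $\pi$.

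Now $R_j$ is a function of $(\xi,U_1,\dots,U_{j-1})$, while $R_j'$ is a function of $(\xi',U_{j+1},\dots,U_p)$. Thus $R_j,R_j',U_j$ are independent, and the first two are copies of $r_j(\gamma)$, with mean $\pi_j$. It follows that
$$\mathrm{Cov}(X_j,X_j')=E\{(R_j+R_j'-1)_+-R_jR_j'\}=-E\min\{R_jR_j',(1-R_j)(1-R_j')\}.\tag{4}$$
The minimum is at least $m(R_j)m(R_j')$, whose mean is $\delta_j^2$.

It remains to identify the kernel. Let $z^0=\xi,z^1,\dots,z^p=X$ be the states of the first sweep, and condition on $z^j$ and $U_{j+1},\dots,U_p$. Then $z^{j-1}$ agrees with $z^j$ outside coordinate $j$, and that coordinate is Bernoulli with mean $r=r_j(z^j)$. Independently, $U_j$ is uniform on $(0,r)$ or $(r,1)$ according as $z^j_j$ is $1$ or $0$.

Hence Algorithm 1 with the order $p,\dots,1$ samples $X'$ given $X$. By symmetry, with the other order it samples $X$ given $X'$. In stationarity its input and output follow the equal mixture of the laws of $(X,X')$ and $(X',X)$. This mixture is exchangeable and has the covariances (4).

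For a product posterior the coordinates move independently. Variable $j$ is added with probability $\mathbb P(U>1-\pi_j\mid U>\pi_j)$ and deleted with probability $\mathbb P(U<1-\pi_j\mid U<\pi_j)$, as in the random walk kernel.

### A.3 Proof of Theorem 2

The pair $(X,X')$ is exchangeable with marginals $\pi$, so $P=P^{\mathrm{SS}}$ is reversible. For centred $g$ and non-empty $S\subseteq\{1,\dots,p\}$, put $\varepsilon_S=\prod_{i\in S}\varepsilon_i$ and $\hat g_S=E[g(X)\varepsilon_S]$. The sweeps are conditionally independent given the signs. Expanding $E[g(X)\mid\varepsilon]$ in the orthonormal system $(\varepsilon_S)$ therefore gives
$$\langle g,Pg\rangle=\sum_S(-\rho)^{|S|}\hat g_S^2,\qquad\sum_S\hat g_S^2\le\|g\|^2.$$
The eigenvalues of $P$ on centred functions thus lie in $[-\rho,\rho^2]$. This proves ergodicity and the last assertion, since $(1+\rho^2)/(1-\rho^2)<1.01$.

Fix $j$, let $f=\gamma_j-\pi_j$, and put $W_k=\sum_{|S|=k}\hat f_S^2$. In (1), use $\|f-g\|^2\ge\sum_S(\hat f_S-\hat g_S)^2$ and maximise over each $\hat g_S$ separately. This yields
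$$\sigma^2_{P,f}\le\|f\|^2+2\sum_{k\ge1}\frac{(-\rho)^k}{1-(-\rho)^k}W_k.\tag{5}$$
The sign $\varepsilon_j$ is read with probability $2\delta_j$, so $\hat f_{\{j\}}=\delta_j$ and $W_1\ge\delta_j^2$.

We bound the other weights by the argument of Schramm and Steif (2010, Theorem 1.8). Let $\xi$ be the starting point of the sweep, and let $\mathcal R$ be the set of indices whose signs are read in the first $j$ steps. The sorting gives $\mathbb P(i\in\mathcal R)\le2\delta_j$ for every $i$. Let $\mathcal A$ be the $\sigma$-field generated by $\xi$, $\mathcal R$ and $(\varepsilon_i)_{i\in\mathcal R}$. Given $\mathcal A$, the remaining signs are independent and uniform.

Put $F_k=\sum_{|S|=k}\hat f_S\varepsilon_S$. Given $\mathcal A$, this is a polynomial in the remaining signs, whose coefficients of degree $k$ are the $\hat f_S$ with $S\cap\mathcal R=\emptyset$. Its conditional variance is at least the sum of their squares. Hence
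$$E\big[E(F_k\mid\mathcal A)^2\big]=W_k-E\,\mathrm{Var}(F_k\mid\mathcal A)\le\sum_{|S|=k}\hat f_S^2\,\mathbb P(S\cap\mathcal R\ne\emptyset)\le2k\delta_jW_k.$$

The variable $X_j-\xi_j$ is $\mathcal A$-measurable, and $E(X_j-\xi_j)^2=2E_\pi[r_j(1-r_j)]\le2\delta_j$. Since $\xi$ is independent of $\varepsilon$,
$$W_k=E[(X_j-\xi_j)F_k]=E\big[(X_j-\xi_j)E(F_k\mid\mathcal A)\big]\le(2\delta_j)^{1/2}(2k\delta_jW_k)^{1/2}.$$
Thus $W_k\le4k\delta_j^2$. Discarding the non-positive terms with odd $k\ge3$ in (5), we obtain
$$\|f\|^2-\sigma^2_{P,f}\ge2\delta_j^2\Big\{\frac\rho{1+\rho}-\frac{8\rho^2}{(1-\rho^2)^3}\Big\}\ge2\delta_j^2\Big(\frac1{19}-\frac1{40}\Big)\ge\frac{\delta_j^2}{20}.$$

### A.4 Proof of Lemma 1

Reversible kernels correspond to exchangeable couplings of $\pi$ with itself. Let $g:\Gamma\to\mathbb R^p$ be centred. Any coupling of two copies of $g(\gamma)$ lifts to $\Gamma$, and it can be symmetrised without changing the trace of the cross-covariance. Therefore
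$$\min_P\sum_j\langle g_j,Pg_j\rangle=-G(g(\gamma)).$$
Taking $g=f:=\gamma-E\gamma$ gives the formula for $\mathcal J$. Next, by (1),
$$-\tfrac12\mathcal S(\pi)=\inf_P\sup_g\sum_j\big\{\langle g_j,Pg_j\rangle-\|f_j-g_j\|^2\big\}.$$
The sum is continuous, affine in $P$, and concave in $g$ because $I-P$ is positive semidefinite. The reversible kernels form a compact convex set, so the minimax theorem of Sion (1958) allows us to exchange $\inf$ and $\sup$. This gives (3), where the centring can be dropped because $G$ is translation invariant. The choice $Y=\gamma$ shows that $\mathcal S\le\mathcal J$.

### A.5 Proof of Lemma 2

(a) Write $\mathcal I=\psi\circ H_b$, which is possible as both functions are symmetric about $1/2$. We claim that $\psi$ is convex. At $x=\Phi(-a)$ with $a>0$, we have $\mathcal I'(x)=a$ and $H_b'(x)=\beta(a)$, where $\beta(a)=\log\{\Phi(a)/\Phi(-a)\}$. The hazard rate $\lambda=\varphi/(1-\Phi)$ is convex (Sampford, 1953), so $\beta'(a)=\lambda(a)+\lambda(-a)$ increases on $[0,\infty)$. Since $\beta(0)=0$, the slope $\psi'=a/\beta(a)$ decreases in $a$. It therefore increases in $H_b(x)$, as claimed.

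Given $O$, generate $\gamma$ sequentially by $\gamma_j=\mathbb I\{Z_j>\Phi^{-1}(1-s_j)\}$, where $s_j=\mathbb P(\gamma_j=1\mid O,\gamma_1,\dots,\gamma_{j-1})$. Jensen's inequality and the chain rule for entropy give
$$w(\gamma\mid O)\ge\sum_jE[\gamma_jZ_j]=\sum_jE\,\psi(H_b(s_j))\ge p\,\psi\{H(\gamma\mid O)/p\}=p\,\mathcal I(\delta).$$

(b) Let $O_t=\sqrt t\,\gamma+N$. Let $\gamma^*$ be a conditionally independent copy of $\gamma$ given $O_t$, and put $N^*=O_t-\sqrt t\,\gamma^*$. Then $(\gamma^*,N^*)$ has the law of $(\gamma,N)$, and
$$2\sqrt t\,V(\gamma\mid O_t)=\sqrt t\,E|\gamma-\gamma^*|^2=E\langle\gamma-\gamma^*,N^*-N\rangle=E\langle\gamma,N^*\rangle+E\langle\gamma^*,N\rangle\le2w(\gamma).$$
The first claim is the case $t=1$. The second follows from the identity $H(\gamma)-H(\gamma\mid O_1)=\frac12\int_0^1V(\gamma\mid O_t)\,dt$ of Guo et al. (2005).

### A.6 Proof of Lemma 3

Replacing $A$ by $(1-\epsilon)A+\epsilon I_p/p$ and letting $\epsilon\to0$ at the end, we may assume that $A$ is uniformly positive definite. Together with the boundedness assumptions, this justifies the differentiations and Gaussian integrations by parts below. Write $A_t=\mathcal P_tA$ and $\bar A=EA$, with functions evaluated at $Z$ inside expectations.

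We use the fact that $D(R,B)=\mathrm{tr}\,R(\log R-\log B)$ is jointly convex on pairs of positive definite matrices (Lindblad, 1974). Subscripts on $D$ denote derivatives.

*Step 1: decay of the Fisher information.* This step is standard (see Gao et al., 2020). The form $Q(R,K)=D_{RR}[K,K]$ does not depend on $B$. It is jointly convex in $(R,K)$, being the limit of $x^{-2}\{D(R+xK,R)+D(R-xK,R)\}$ as $x\to0$. Define
$$\mathcal F(t)=\sum_iE\,Q(A_t,\partial_iA_t)=-\frac{d}{dt}E\,D(A_t,\bar A).$$
Since $\partial_iA_{t+t'}=e^{-t'}\mathcal P_{t'}\partial_iA_t$, Jensen's inequality shows that $e^{2t}\mathcal F(t)$ is non-increasing. Also
$$\int_0^\infty\mathcal F(t)\,dt=E\,\mathrm{tr}(A\log A)-\mathrm{tr}(\bar A\log\bar A)\le\log E\,\mathrm{tr}(A^2)+\log p=L.\tag{6}$$
Here Jensen's inequality is applied with the eigenvalues of $A$ as weights, whose total expected mass is one.

*Step 2: a bound on $E\,D(\bar A,A_s)$.* We run the two arguments of $D$ on different clocks. Put $c=1/\sinh^2s$, and define $u$ by $u(0)=0$ and $u'(t)=(1+ce^{2t})^{-1/2}$. The substitution $x=e^{-t}$ gives
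$$u(\infty)=\int_0^1(x^2+c)^{-1/2}dx=s.$$
So $\Psi(t)=E\,D(A_t,A_{u(t)})$ satisfies $\Psi(0)=0$ and $\Psi(\infty)=E\,D(\bar A,A_s)$. With $K_i=\partial_iA_t$ and $M_i=\partial_iA_{u(t)}$, integration by parts gives
$$\Psi'=-\sum_iE\big\{D_{RR}[K_i,K_i]+(1+u')D_{RB}[K_i,M_i]+u'D_{BB}[M_i,M_i]\big\}.$$
The Hessian of $D$ is non-negative in the direction $\big(\frac{1+u'}{2\sqrt{u'}}K_i,\ \sqrt{u'}M_i\big)$. Consequently
$$\Psi'(t)\le b(t)\mathcal F(t),\qquad b=\frac{(1+u')^2}{4u'}-1=\frac{(1-u')^2}{4u'}.$$
The function $b$ is increasing, and the same substitution gives
$$\int_0^\infty2e^{-2t}b(t)\,dt=\frac12\int_0^1\Big(\sqrt{x^2+c}-2x+\frac{x^2}{\sqrt{x^2+c}}\Big)dx=\frac{\sqrt{1+c}-1}2=\frac\rho{1-\rho}.$$
Under the probability density $2e^{-2t}$, the increasing function $b(t)$ and the non-increasing function $e^{2t}\mathcal F(t)$ have non-positive covariance. Combining this with (6),
$$E\,D(\bar A,A_s)\le\int_0^\infty b(t)\mathcal F(t)\,dt\le\frac{\rho L}{1-\rho}.\tag{7}$$

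*Step 3.* Let $B=A_s(Z)$ and $B'=A_s(-Z)$. We use the Golden–Thompson inequality $\mathrm{tr}(e^Me^{M'})\ge\mathrm{tr}\,e^{M+M'}$ and the Gibbs variational inequality $\log\mathrm{tr}\,e^M\ge\mathrm{tr}\,\bar A(M-\log\bar A)$, both for symmetric matrices. They give
$$\log\mathrm{tr}(BB')\ge\mathrm{tr}\,\bar A(\log B+\log B'-\log\bar A)\ge-\log p-D(\bar A,B)-D(\bar A,B').$$
Taking expectations and applying (7) and Jensen's inequality completes the proof.

### A.7 Proof of Lemma 4

Both $T_O(Z)$ and $T_{O'}(-Z)$ have the law of $Y$, which gives the first inequality. Put $T(z)=E\,T_O(z)$. This is the gradient of a convex Lipschitz function $\phi$, obtained by averaging the potentials after normalising them to vanish at the origin. By independence, the covariance in the lemma equals $\mathrm{Cov}\{T(Z),T(-Z)\}$. Moreover,
$$w_0:=E\langle T(Z),Z\rangle=w(Y\mid O),\qquad\mathrm{tr}\,\mathrm{Var}\,T(Z)\le V(Y\mid O)\le v,$$
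by Jensen's inequality.

Let $T=\sum_{k\ge0}T^{(k)}$ be the Hermite expansion by degree, and put $F(x)=\sum_{k\ge1}x^kE|T^{(k)}|^2$. The quantity to be bounded is $-F(-1)$, and $F'(\theta)\le C_\theta v$. For $t>0$, let
$$M_t=e^{2t}\nabla^2\mathcal P_t\phi=e^t\nabla\mathcal P_tT=\sum_{k\ge1}e^{-(k-1)t}\nabla T^{(k)}.$$
This matrix is positive semidefinite because $\mathcal P_t\phi$ is convex. It is smooth and bounded together with its derivatives because $T$ is bounded. Also $M_{t+s}=\mathcal P_sM_t$ and $E\,\mathrm{tr}M_t=w_0$.

The entries of $\nabla T^{(k)}$ have Hermite degree $k-1$, and their mean squares sum to $kE|T^{(k)}|^2$. Hence
$$E\,\mathrm{tr}\{M_t(Z)M_t(\pm Z)\}=F'(\pm e^{-2t}).$$
In particular, $F'\ge0$ on $(-1,0)$.

Apply Lemma 3 to $A=M_t/w_0$ with $e^{-2t}=\theta$, for which $0\le L\le\log(C_\theta pv/w_0^2)$. Substituting $x=\rho/(1-\rho)$ and using $1+x\le e^x$, we find
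$$-F(-1)\ge\theta\int_0^1F'(-\theta\rho)\,d\rho\ge\frac{\theta w_0^2}p\int_0^\infty\frac{e^{-2Lx}}{(1+x)^2}\,dx\ge\frac{\theta w_0^2}{2p(1+L)}.$$
Inserting the bound on $L$ and replacing $w_0$ by $w\le w_0$ only decreases the right-hand side.

### A.8 Proof of Theorem 3

For (i) and (ii), fix a function $Y$ of $\gamma$ and write $E|\gamma-Y|^2=p\eta^2$. By Lemma 1, it suffices to bound $p\eta^2+G(Y)$ from below. Note that $G(Y)\ge0$. For any observation $O$, the Cauchy–Schwarz and triangle inequalities give
$$w(Y\mid O)\ge w(\gamma\mid O)-p\eta,\qquad V(Y\mid O)^{1/2}\le V(\gamma\mid O)^{1/2}+\sqrt p\,\eta.\tag{8}$$

*Part (i).* Let $a=\Phi^{-1}(1-\delta)\ge0$ and $I=\mathcal I(\delta)=\varphi(a)$. Formula 7.1.13 of Abramowitz and Stegun (1964) implies that $I/\delta\ge\{a+(a^2+2.54)^{1/2}\}/2$. Together with the form of $\varphi$, this gives
$$I^2\ge(a^2+0.63)\,\delta^2,\qquad I^{-2}\le6.3\,e^{a^2}.\tag{9}$$
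We must show that $p\eta^2+G(Y)\ge p\delta^2/36$, so we may assume that $\eta<\delta/6$. Then $\eta\le I/4$ and $\eta\le1/12$.

Take $O$ constant. By (8) and Lemma 2(a), Lemma 4 applies with $w=3pI/4$ and $v=(7/12)^2p$. Here $pv/w^2=(7/9)^2I^{-2}$, so $1+\log(pv/w^2)\le a^2+2.4$. With $\theta=1/2$,
$$G(Y)\ge\frac9{64}\cdot\frac{a^2+0.63}{a^2+2.4}\,p\delta^2\ge\frac9{64}\cdot\frac{0.63}{2.4}\,p\delta^2>\frac{p\delta^2}{36}.$$

*Part (ii).* Let $\ell=\log(1/\delta)>1$. All error terms below depend on $\delta$ only. We must show that $p\eta^2+G(Y)\ge\{1-o(1)\}p\delta^2$, so we may assume that $\eta<\delta$.

Suppose first that $w(\gamma)\ge4p\delta\sqrt\ell$. Take $O$ constant. By (8), Lemma 4 applies with $w=3p\delta\sqrt\ell$, $v=p$ and $\theta=1/2$. It gives
$$G(Y)\ge\frac{9p\delta^2\ell}{4\{1+2\ell-\log(9\ell)\}}\ge p\delta^2.$$

Suppose next that $w(\gamma)<4p\delta\sqrt\ell$, and take $O=\gamma+N$. Since $H_b(\delta)\sim\delta\ell$, Lemma 2(b) shows that $H(\gamma\mid O)=pH_b(\delta')$ with $\delta'\sim\delta$. We have $\mathcal I(\delta')\sim\delta\sqrt{2\ell}$. By Lemma 2 and (8), Lemma 4 therefore applies with
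$$w=\{1-o(1)\}\,p\delta\sqrt{2\ell},\qquad v=10\,p\delta\sqrt\ell.$$
Choose $\theta=1-1/\ell$, so that $C_\theta\le\ell$ and $\log(C_\theta pv/w^2)\le\ell+O(\log\ell)$. Then
$$G(Y)\ge\{1-o(1)\}\frac{2p^2\delta^2\ell}{2p\ell}=\{1-o(1)\}\,p\delta^2.$$

*Part (iii).* If $\delta=1/2$, then $\pi=\mu_\delta$, so assume that $\delta<1/2$. Generate $X$ and $X'$ in opposite orders as in Section A.2, but with
$$R_j=\pi(\gamma_j=1\mid\gamma_i=X_i,\ i<j),\qquad R'_j=\pi(\gamma_j=1\mid\gamma_i=X'_i,\ i>j).$$
Both vectors have law $\pi$, and $R_j,R_j',U_j$ are again independent, so (4) holds. Thus $G(\gamma)\ge\sum_jx_jy_j$, where $x_j=E\,m(R_j)$ and $y_j=E\,m(R_j')$. By concavity of $H_b$ and the chain rule, $\sum_jH_b(x_j)$ and $\sum_jH_b(y_j)$ are both at least $pH_b(\delta)$.

Put $\kappa=H_b'(\delta)/\delta$, which lies in $(0,4]$ for $0.27\le\delta<1/2$. Since $H_b''\le-4$, the function $H_b(x)+H_b(y)-\kappa xy$ is concave. It is stationary, and hence maximal, at $(\delta,\delta)$. Therefore
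$$\kappa\sum_j(x_jy_j-\delta^2)\ge\sum_j\{H_b(x_j)+H_b(y_j)-2H_b(\delta)\}\ge0,$$
and $\mathcal J(\pi)=2G(\gamma)\ge2p\delta^2$.

### A.9 Proof of Theorem 4

Give each block an independent standard normal vector $Z_B\in\mathbb R^{|B|}$. Run two block Gibbs sweeps in opposite orders, started from independent draws from $\pi$. The first replaces block $B$ by $T_O(Z_B)$ and the second replaces it by $T_{O'}(-Z_B)$. Here $O$ and $O'$ are the current values outside $B$ in the two sweeps, and $T_o$ is the Brenier map to the law of $\gamma_B$ given $\gamma_{-B}=o$.

As in Section A.2, both outputs have law $\pi$, and $O,O',Z_B$ are independent, with $O$ and $O'$ distributed as $\gamma_{-B}$. Let $P$ be the kernel of the symmetrised coupling.

If $\delta_B=0$, the maps are constant and the covariances in $B$ vanish. Otherwise, by Lemma 2(a), Lemma 4 applies in dimension $|B|$ with $w=|B|\,\mathcal I(\delta_B)$, $v=|B|/4$ and $\theta=1/2$. Using (9) with $a=\Phi^{-1}(1-\delta_B)$,
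$$-\sum_{j\in B}c_j(P)\ge\frac{a^2+0.63}{4(a^2+1.5)}\,|B|\delta_B^2\ge\frac{|B|\delta_B^2}{10}.$$
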